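\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Random Matching Markets with Unbounded Popularity:\\
Men's Ranks and a Concave Majorant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider markets with $n$ men and $n$ women whose preference lists are drawn independently in proportion to public scores. Ashlagi, Braverman, Saberi, Thomas and Zhao showed that, for tiers with fixed scores and proportions, the average rank of a tier in the man-optimal stable matching is inversely proportional to its score. We find what replaces this law when the men's scores are arbitrary. With high probability, the normalized total rank of the $i$ most popular men follows the least concave majorant of an explicit curve. The error is $O(\ln(A\ln n))$, where $A$ is the ratio between the largest and smallest scores of women. For bounded $A$ the curve has height $\Theta(\ln n)$, the error bound is optimal, and we obtain a necessary and sufficient condition for inverse proportionality.

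For tiers of fixed proportions and $A\le n/\ln^{21}n$, the original formula holds for each tier of men whose score is $o(\ln n)$ times the lowest. With two tiers of men and fixed tiers of women, we compute the limit at and beyond this threshold, where the formula fails. We also prove two conjectures of Ashlagi et al.\ on match types, and find the constant-order term in their theorem on the men's ranks.
\end{abstract}

\section{Introduction}

Every two-sided market has a stable matching that all men like best, and deferred acceptance (DA) computes it~\cite{GS}. How well an agent does in this matching depends on how popular the agent is. Random markets let us quantify that dependence.

We work with $n$ men and $n$ women, each of whom has a positive \emph{public score}. An agent builds a preference list by sampling the other side without replacement, with probabilities proportional to scores. Number the men so that their scores satisfy $\beta_1\ge\dots\ge\beta_n$, and scale the women's scores $\alpha_w$ so that the smallest is $1$. Put
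\[
 A=\max_w\alpha_w,\qquad a=\sum_w\alpha_w,\qquad \bar\alpha=\frac an,\qquad
 B_i=\sum_{m\le i}\frac1{\beta_m},\qquad \rho_m=\frac{n\ln n}{\beta_mB_n}.
\]
Let $r_m$ and $r_w$ be the ranks that man $m$ and woman $w$ give their partners in the man-optimal stable matching, where rank $1$ is best.

Ashlagi, Braverman, Saberi, Thomas and Zhao~\cite{ABSTZ} studied \emph{fixed tiers}: each side is split into classes of equal score, and the number, proportions and scores of the classes do not depend on $n$. Their main theorem \cite[Theorem 4.8]{ABSTZ} says that, with high probability, the tier containing $m$ has average rank
\begin{equation}\label{eq:old}
 (1+o(1))\,\bar\alpha\rho_m .
\end{equation}
They asked what happens when scores grow with $n$ or tiers have sublinear size.

Our answer uses the function $\Phi(u)=\sum_we^{-\alpha_wu}$. For $0\le i\le n$, define $\tau_i$ by $\Phi(\tau_i)=\max\{n-i,1\}$. Let
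\begin{equation}\label{eq:P}
 P_i=\text{the value at $B_i$ of the least concave majorant of }(B_0,\tau_0),\dots,(B_n,\tau_n).
\end{equation}
The following statements hold with high probability.
\begin{enumerate}
\item (Theorem~\ref{thm:main}.) For all scores, and for all $i$ simultaneously,
\[
 \frac1a\sum_{m\le i}r_m=P_i+O\big(\ln(A\ln n)\big).
\]
If $A$ is bounded, then $P_n=\Theta(\ln n)$ and the error improves to $O(\ln(2+P_i))$. An error of order $\ln\ln n$ does occur for $A=1$ (Proposition~\ref{prop:tight}).
\item (Corollary~\ref{cor:tiers}.) If the tiers have fixed proportions and $A\le n/\ln^{21}n$, then \eqref{eq:old} holds for every tier with $\beta_m/\beta_n=o(\ln n)$.
\item (Theorem~\ref{thm:second}.) For fixed tiers, the average rank of each tier of men is determined up to an \emph{additive} $o(1)$ by one asymptotically Gumbel variable.
\item (Theorem~\ref{thm:women}.) For bounded $A$, and under an explicit condition which makes most men's predicted ranks diverge, we find the women's ranks and show that match types concentrate around the uniform distribution. For fixed tiers, this concentration was conjectured in \cite[Appendix H]{ABSTZ}.
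\item (Theorem~\ref{thm:critical}.) For fixed tiers of women and two linear-size tiers of men with $\beta_1/(\beta_n\ln n)\to c\in(0,\infty]$, formula \eqref{eq:old} fails for the top tier and the matching is sorted. We compute the limit, which confirms the prediction $x^5+x=1$ made in \cite[Section 6.3]{ABSTZ}.
\end{enumerate}

\subparagraph*{Intuition and observations.}
Measure proposals in units of $a$. If a man's chance of acceptance were proportional to his score, the first $i$ men would make a number of proposals linear in $B_i$. But these men must reach $i$ different women, which takes a coupon collector about $\tau_i$ units. The majorant is a straight line wherever this constraint is slack, and it bends only where the constraint binds. Each of its segments behaves like a submarket, in which rank is inversely proportional to score with a constant given by the slope.

The bends can affect nearly everyone. Let the women have equal scores and fix $\theta\in(0,1)$. Give $k=\lfloor n^\theta\rfloor$ men a score $\beta<1$ and all other men the score $1$. On $\{0,\dots,n-1\}$ the sequence $\tau_i=\ln(n/(n-i))$ is convex, so $P_{n-k}=\max\{\tau_{n-k},\tau_{n-1}B_{n-k}/B_{n-1}\}$. By Theorem~\ref{thm:main}, the majority has average rank
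\[
 (1+o(1))\max\Big\{1-\theta,\ \frac{n}{n+k/\beta}\Big\}\ln n .
\]
Formula \eqref{eq:old} sees only the second term. It is therefore wrong for almost all men when $\beta$ is small.

\subparagraph*{Techniques.}
The proof in \cite{ABSTZ} follows the last two men to propose and linearizes their acceptance probabilities. Linearization fails for general scores, so we keep the nonlinear probabilities. We run DA in continuous time and express the number of women held by a set of men through polynomially many coupon collectors. This gives approximate self-consistency equations for the realized run. The rest is deterministic. The equations force the cumulative ranks to be concave in $B_i$, and our main lemma shows that they can hardly bend while they are well above $\tau_i$.

\subsection{Related literature}

The coupon collector analysis of DA, and the device of allowing repeated proposals, go back to Wilson~\cite{Wilson} and Knuth~\cite{Knuth}. Average ranks in uniform markets were found in~\cite{Pittel} for equal sides and in~\cite{AKL} for unequal sides. Preferences generated from scores are used in \cite{IM,GMM} to study the multiplicity of stable partners.

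The closest work is~\cite{ABSTZ}, whose authors note that most of their analysis extends to individual bounded scores. Ashlagi, Braverman and Zhao~\cite{ABZ} later allowed personalized scores with bounded ratios. They showed that, in every stable matching, suitably rescaled ranks have a nearly exponential empirical distribution, with a parameter that depends on the matching. We use the same representation of preferences by exponential values. Our scores are public, but their ratios may be unbounded, and we compute the ranks themselves. Wang~\cite{Wang} proves sorting in a different model, with Mallows preferences.

Self-consistency equations for large markets appear in Menzel~\cite{Menzel} and Arnosti~\cite{Arnosti}. Ours follow the idea of Arnosti's continuum model, in which the interest in a school above each priority level is taken to be Poisson. We prove such equations for the finite market, with errors small enough to handle small sets of men.

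Section~\ref{sec:prelim} sets up the process and Section~\ref{sec:count} states the counting estimates. Section~\ref{sec:men} treats the men, and Section~\ref{sec:women} treats the women and match types. Deferred proofs are in the appendices.

\section{Definitions and Preliminaries}\label{sec:prelim}

Write $[i]=\{1,\dots,i\}$, let $M=[n]$ be the set of men, and let $W$ be the set of women. For $V\subseteq W$ put $\Phi_V(u)=\sum_{w\in V}e^{-\alpha_wu}$ and $\phi_V=-\Phi_V'$. We omit the subscript when $V=W$. Since all $\alpha_w\ge1$,
\begin{equation}\label{eq:decay}
 \Phi(u+v)\le e^{-v}\Phi(u),\qquad \phi(u+v)\le e^{-v}\phi(u)\qquad(v\ge0).
\end{equation}
Hence $\tau_i\le\ln(n/(n-i))$ and $\tau_n-\tau_i\le\ln(n-i)$ for $i<n$. The sequence $P_i$ is nondecreasing, and $(\ln n)/A\le P_n=\tau_n\le\ln n$.

\begin{definition}
Fix $\gamma>0$. A market is \emph{regular} if $\tau_n\ge\gamma\ln n$ and, in addition, either $A\le(\ln n)^{1/\gamma}$ or at least $A\ln^{20}n$ men have the lowest score.
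\end{definition}

Markets with bounded $A$ are regular, whatever the men's scores.

\subparagraph*{Notation.}
We take $n$ large and set
\[
 \ell=\ln n,\qquad \eta=\ell^{-3},\qquad h=1/(A\ell^5).
\]
We write $Z\approx z$ for $Z=(1+O(\eta))z+O(\ell^5)$, and $Z\sim z$ for $Z=(1+o(1))z$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $e^{-\Omega(\ell^2)}$. Polynomially many such events hold simultaneously w.o.p. If $Z$ is Poisson or a sum of independent indicators, Bernstein's inequality gives $|Z-\mathbb EZ|\le\eta\,\mathbb EZ+\ell^5$ w.o.p.

\subsection{Deferred acceptance in continuous time}

Let $F_m(y)=1-e^{-\beta_my}$. For each pair $(m,w)$ take an independent Poisson process on $(0,\infty)^2$ with intensity $\alpha_w\,dx\,dF_m(y)$. A point $(x,y)$ is a \emph{draw} of $m$ at $w$, with \emph{value} $y$. Denote the draw with the smallest $x$ by $(X_{mw},Y_{mw})$, and call the others \emph{repeats}. Man $m$ ranks women by increasing $X_{mw}$, and woman $w$ ranks men by increasing $Y_{mw}$. These variables are independent exponentials with rates $\alpha_w$ and $\beta_m$, so the lists have the required law. Given $(X,Y)$, the repeats of the various pairs are independent Poisson processes with the original intensities, restricted to $x>X_{mw}$.

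Give each man a clock starting at $0$. At each moment, only the clock of the unmatched man with the smallest index runs. A draw $(x,y)$ of $m$ is \emph{seen} when his clock reaches $x$. Repeats are ignored. Any other draw is a proposal, and the woman keeps the proposer of smallest value so far. This is an execution of DA, so it ends in the man-optimal stable matching~\cite{GS,MW}, and $r_m$ is the number of proposals made by $m$. Let $T$ be its duration, which is the sum of the final clock readings.

\begin{lemma}\label{lem:T}
$T$ has the law of the maximum of independent exponentials with rates $\alpha_w$. With probability $1-O(1/\ell)$, we have $|T-\tau_n|\le\ln\ell$ and $\sum_mr_m\le a(\tau_n+\ln\ell+1)$.
\end{lemma}
\begin{proof}
Whichever clock runs, draws are seen at the women according to independent Poisson processes of rates $\alpha_w$. DA ends when each woman has seen a draw. Thus $\mathbb P[T>u]\le\Phi(u)$ and $\mathbb P[T\le u]\le e^{-\Phi(u)}$, and \eqref{eq:decay} gives the bound on $T$. If the processes are continued beyond $T$, the number of draws by time $\tau_n+\ln\ell$ is Poisson with mean $a(\tau_n+\ln\ell)$. This gives the last claim.
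\end{proof}

Except where stated otherwise, we assume that one of two cases holds.
\begin{description}
\item[Case 1.] At least $A\ell^{20}$ men have the lowest score. Put $n_0=n$ and $\omega=\ln\ell$.
\item[Case 2.] Case 1 fails and $A\le n^{1/3}$. Put $n_0=n-\lceil A^2\ell^{20}\rceil$ and $\omega=\ln(A\ell)$.
\end{description}
In both cases $A\le n\ell^{-20}$ and $\tau_n-\tau_{n_0}=O(\omega)$. A regular market falls under one of them, with $\omega=O(\ln\ell)$.

\section{Coupon Collectors and the Number of Matches}\label{sec:count}

A draw or proposal is \emph{early} if $x\le h$. A man is \emph{late} if his clock ever reaches $h$. There are at most $T/h$ late men.

Consider a time $t\le T$. Let $x_m$ be the minimum of $h$ and the clock reading of $m$ at time $t$. For $S\subseteq M$ and $V\subseteq W$, define
\begin{gather*}
 x(S)=\sum_{m\in S}x_m,\qquad L_S(y)=\sum_{m\in S}x_mF_m(y),\qquad L=L_M,\\
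 q_{mw}=\int_0^\infty e^{-\alpha_wL}\,dF_m,\qquad
 Q_m=\sum_w\alpha_wq_{mw}=\int_0^\infty\phi(L)\,dF_m,\\
 K(S,V)=\sum_{m\in S}\sum_{w\in V}x_m\alpha_wq_{mw}=\int_0^\infty\phi_V(L)\,dL_S .
\end{gather*}
These quantities are random. Informally, $q_{mw}$ is the chance that $w$ would accept $m$, and $Q_m$ is the rate at which he finds such women. Both are nonincreasing in $m$ and in $t$, and both depend on $m$ only through $\beta_m$.

Let $y_w$ be the smallest value of an early proposal received by $w$ by time $t$, with $y_w=\infty$ if there is none. Let $N(S,V)$ count the women in $V$ for whom that proposal came from $S$.

\begin{proposition}\label{prop:count}
Fix $S$ and $V$, and let $t\le T$ be a function of $(X,Y)$. W.o.p., either $T>2\ell$ or all of the following hold at time $t$.
\begin{enumerate}[label=(\alph*)]
\item $N(S,V)=K(S,V)+O\big(\eta K(S,W)+\ell^9+A\ell^5x(S)\big)$.
\item For every $y$, $|\{w\in V:y_w\ge y\}|\approx\Phi_V(L(y))$.
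\item The number of early proposals made by $S$ is $\approx a\,x(S)$.
\item The number of women with no early proposal from $S$ is $\approx\Phi(x(S))$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:count}. At time $T$ each man holds exactly one woman, so (a) says that $x_mQ_m$ is $1$ on average. From now on we take $t=T$ and put
\[
 U_i=\sum_{m\le i}\frac1{Q_m}\qquad(0\le i\le n_0).
\]
Call a man a \emph{leader} if he has the smallest index among the men with his score.

\begin{proposition}\label{prop:typical}
Fix $S_0\subseteq M$ and $V_0\subseteq W$. Let $S$ range over the intervals of $M$ and their intersections with $S_0$, and let $V\in\{V_0,W\}$. With probability $1-O(1/\ell)$, the estimates of Lemma~\ref{lem:T} and Proposition~\ref{prop:count} hold for all these sets, together with the following.
\begin{enumerate}[label=(T\arabic*)]
\item The number of matched pairs in $S\times V$ is $K(S,V)+O(\eta|S|+A\ell^9)$. In particular, $\sum_{m\in S}x_mQ_m=(1+O(\eta))|S|+O(A\ell^9)$.
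\item If $j\le n_0$ is a leader, then $\sum_{m\ge j}x_mQ_m\ge(n-j+1)/2$.
\item If $m\le n_0$, then $m$ is not late and $Q_m\ge\max\{A\ell^{18},(n-m)/(4\ell)\}$.
\item If $\emptyset\ne S\subseteq[n_0]$, then both $x(S)$ and $a^{-1}\sum_{m\in S}r_m$ equal
\[
 (1+O(\eta))\sum_{m\in S}\frac1{Q_m}+O\Big(\frac{A\ell^{12}}{\min_{m\in S}Q_m}\Big).
\]
In particular, for $S=[i]$ with $i\le n_0$, both equal $U_i+O(\ell^{-2})$.
\item $\sum_{w\in V}r_w=(1+O(\eta))\sum_{w\in V}\sum_mq_{mw}+O(nA\ell^6)$.
\end{enumerate}
\end{proposition}

This is proved in Appendix~\ref{app:typical}. We call such a run \emph{typical}. The arguments of Sections~\ref{sec:men} and~\ref{sec:women} take place on a typical run.

\section{Ranks of the Men}\label{sec:men}

\begin{theorem}\label{thm:main}
In any market with positive public scores, with probability $1-O(1/\ln n)$,
\[
 \Big|\frac1a\sum_{m\le i}r_m-P_i\Big|=O\big(\ln(A\ln n)\big)\qquad\text{for all }i\in[n],
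\]
with absolute implied constants. In a regular market the right side can be replaced by $O(\ln(2+P_i))$, with constants depending only on $\gamma$.
\end{theorem}

By (T4), the main task is to compare $U_i$ with $P_i$. Define
\[
 \lambda_m=\frac{\beta_m}{Q_m}=\Big(\int_0^\infty e^{-\beta_my}\phi(L(y))\,dy\Big)^{-1},
 \qquad \nu_m(dy)=\lambda_me^{-\beta_my}\phi(L(y))\,dy .
\]
The numbers $\lambda_m$ are nonincreasing, and $U_m-U_{m-1}=\lambda_m(B_m-B_{m-1})$. Hence \emph{$U_i$ is concave as a function of $B_i$}. Each $\nu_m$ is a probability measure with a decreasing density. These measures have monotone likelihood ratios, so they increase stochastically with $m$. Finally,
\begin{equation}\label{eq:mix}
 \sum_mx_mQ_m\,\nu_m=\phi(L)\,dL .
\end{equation}

\subsection{The lower bound}

\begin{proposition}\label{prop:lower}
On a typical run, $U_i\ge P_i-O(\omega)$ for all $i\le n_0$. If the market is regular, then $U_i\ge P_i-O(\ln(2+P_i))$.
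\end{proposition}
\begin{proof}
Let $i\le n_0$. No man in $[i]$ is late, so at least $i$ women have an early proposal from $[i]$. Proposition~\ref{prop:count}(d) gives $\Phi(x([i]))\le2(n-i)+O(\ell^5)$. By \eqref{eq:decay} and (T4), $U_i\ge\tau_i-2$ if $n-i\ge\ell^6$, and $U_i\ge\tau_i-O(\ln\ell)$ in any case.

Extend the sequence by $U_i=U_{n_0}$ for $i>n_0$. It is still concave in $B_i$, and $U_i\ge\tau_i-O(\omega)$ for all $i$. The first claim follows from the definition of $P_i$.

In a regular market, every index with $n-i<\ell^6$ or $i>n_0$ has $\tau_i\ge\gamma\ell-O(\ln\ell)$. So $U_i\ge(1-\theta)\tau_i-2$ for all $i$, with $\theta=O(\ln\ell/\ell)$. Concavity gives $U_i\ge(1-\theta)P_i-2$. Since $P_i\le\ell$ and $z/\ln(2+z)$ is increasing, $\theta P_i=O(\ln(2+P_i))$.
\end{proof}

\subsection{The upper bound}

The bending of $U$ along an interval $R$ of men is controlled by an integral of $L_R$. The next lemma bounds that integral when $U$ stays well above $\tau$ along the interval.

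\begin{lemma}\label{lem:key}
Consider a typical run. Let $0<\varepsilon\le1/2$, $s>0$ and $1\le k<p\le n_0$, where $p$ is a leader. Suppose that
\[
 \varepsilon(U_k+1)\le s+2\qquad\text{and}\qquad \tau_j\le(1-\varepsilon)U_j-s\quad(k\le j<p).
\]
Then $R=\{k+1,\dots,p-1\}$ satisfies $\int L_R\,d\nu_p\le s+O(\varepsilon^{-2}e^{-s/12})$.
\end{lemma}
\begin{proof}
For $0<y<\infty$ let $I(y)=\{z\in(0,y]:L(z)\ge L(y)-1\}$ and $\zeta=s+\varepsilon L(y)$. We first prove that
\begin{equation}\label{eq:block}
 L_R(y)\ge s\quad\Longrightarrow\quad \nu_p(I(y))=O(e^{-\zeta/12}).
\end{equation}
Let $J$ be the number of men with $\beta_my>1$, and put
\[
 \Delta=\sum_{m\le J}x_m(1-F_m(y))+\sum_{m>J}x_mF_m(y).
\]
Then $|L(y)-x([J])|\le\Delta$. Since $ze^{-z}\ge e^{-z}$ for $z>1$ and $ze^{-z}\ge(1-e^{-z})/2$ for $0\le z\le1$, we also have $yL'(y)\ge\Delta/2$.

\emph{A bound for large $\Delta$.} We claim that
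\begin{equation}\label{eq:steep}
 \nu_p(I(y))\le e^{1-\Delta/4}.
\end{equation}
We may assume $\Delta>4$. By concavity of $L$, $L(y/2)\le L(y)-\Delta/4$. So every $z\in I(y)$ has $L(z)\ge L(y/2)+\Delta/4-1$, and in particular $z>y/2$. The density $f$ of $\nu_p$ is decreasing, so $f(y/2)\le2/y$. By \eqref{eq:decay}, $f\le(2/y)e^{1-\Delta/4}$ on $I(y)$. Integrating gives \eqref{eq:steep}.

\emph{The case $J\le k$.} Here $\Delta\ge L_R(y)\ge s$, and $L(y)\le\Delta+U_k+1$ by (T4). Hence $\zeta\le\Delta+2s+2\le3\Delta+2$, and \eqref{eq:steep} gives \eqref{eq:block}.

\emph{The case $J>k$.} Let $j=\min\{J+1,p\}$. This man is a leader, and $k\le j-1<p$. Either $j=p$ or $\beta_jy\le1$, so $d\nu_p/d\nu_j\le e$ on $(0,y]$. Let $I^+=\{z:L(z)\ge L(y)-1\}$. By (T2), stochastic monotonicity and \eqref{eq:mix},
\[
 \frac{n-j+1}2\,\nu_j(I^+)\le\sum_{m\ge j}x_mQ_m\,\nu_m(I^+)\le\Phi(L(y)-1).
\]
Since $n-j+1=\Phi(\tau_{j-1})$, we obtain
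\begin{equation}\label{eq:crowd}
 \nu_p(I(y))\le2e^{2-(L(y)-\tau_{j-1})}.
\end{equation}
Indeed, this follows from \eqref{eq:decay} if $L(y)-1\ge\tau_{j-1}$, and is trivial otherwise. Next, $U_{j-1}\le x([J])+1\le L(y)+\Delta+1$. The hypothesis on $\tau_{j-1}$ therefore gives $L(y)-\tau_{j-1}\ge\zeta-\Delta-1$. Now \eqref{eq:block} follows from \eqref{eq:steep} if $\Delta\ge\zeta/2$, and from \eqref{eq:crowd} otherwise.

\emph{Summation.} Fix a finite $y_0$. Cover $(0,y_0]$ by the intervals $I(y_0),I(y_1),\dots$, where $L(y_r)=L(y_0)-r>0$. They overlap only at endpoints. Those with $L_R(y_r)<s$ contribute at most $s$ in total to $\int L_R\,d\nu_p$. By \eqref{eq:block}, the others contribute
\[
 O\Big(\sum_rL(y_r)e^{-(s+\varepsilon L(y_r))/12}\Big)=O(\varepsilon^{-2}e^{-s/12}).
\]
Let $y_0\to\infty$.
\end{proof}

\begin{proposition}\label{prop:upper}
On a typical run, $U_i\le P_i+O(\omega)$ for all $i\le n_0$. If the market is regular, then $U_i\le P_i+O(\ln(2+P_i))$.
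\end{proposition}
\begin{proof}
Fix $i\ge1$. Take a supporting line $g_j=b_0+bB_j$ of the majorant at $B_i$, with $b\ge0$. Thus $g_i=P_i$ and $g_j\ge\tau_j$ for all $j$. Put
\[
 \varepsilon=\frac1{2+P_i},\qquad s=24\ln(2+P_i),\qquad d_j=(1-\varepsilon)U_j-g_j .
\]
Then $U_i\le P_i+1+2\max\{d_i,0\}$, so it suffices to bound $d_i$. We have $d_0\le0$ and
\[
 d_m-d_{m-1}=\big((1-\varepsilon)\lambda_m-b\big)/\beta_m\le1/Q_m\le1 .
\]

Suppose first that $(1-\varepsilon)\lambda_m>b$ for all $m\le n_0$. Since $U_{n_0}\le T+1$,
\[
 d_i\le d_{n_0}\le(1-\varepsilon)(T+1)-\tau_{n_0}\le O(\omega)-\varepsilon\tau_n .
\]
This is at most $O(\omega)$. In a regular market it is negative if $2+P_i\le\sqrt\ell$, and otherwise it is at most $O(\ln\ell)=O(s)$.

Now suppose that there is a first $p\le n_0$ with $(1-\varepsilon)\lambda_p\le b$. He is a leader. The sequence $d_j$ increases up to $j=p-1$ and is nonincreasing afterwards. We show that $d_i\le2s+O(1)$, which suffices since $s=O(\omega)$.

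Assume $d_i>s$, and let $k$ be the first index with $d_k>s$. Then $1\le k\le\min\{i,p-1\}$ and $d_k\le s+1$. Hence $U_k\le2(s+1+P_i)$, which gives $\varepsilon(U_k+1)\le s+2$. Also $d_j>s$ for $k\le j<p$, so Lemma~\ref{lem:key} applies. For $m\in R$ we have $\lambda_p/\lambda_m\ge\int e^{-\beta_my}\,\nu_p(dy)$. Therefore
\[
 d_{p-1}-d_k\le\sum_{m\in R}\frac{1-\lambda_p/\lambda_m}{Q_m}
 \le\int\sum_{m\in R}\frac{F_m}{Q_m}\,d\nu_p\le1+\int L_R\,d\nu_p\le s+O(1).
\]
The third inequality is summation by parts: $F_m(y)\in[0,1]$ is nonincreasing in $m$, and the partial sums of $x_m-1/Q_m$ are $O(\ell^{-2})$ by (T4). So $d_i\le d_{p-1}\le2s+O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If neither Case 1 nor Case 2 holds, then $A>n^{1/3}$. Both terms on the left side are then $O(\ell)=O(\ln A)$, by Lemma~\ref{lem:T}.

Otherwise consider a typical run. For $i\le n_0$, combine (T4) with Propositions~\ref{prop:lower} and~\ref{prop:upper}. For $i>n_0$, the lower bound at $n_0$ and Lemma~\ref{lem:T} show that $a^{-1}\sum_{m\le i}r_m=\tau_n+O(\omega)$. Also $P_i=\tau_n+O(\omega)$. In a regular market these indices have $\omega=O(\ln(2+P_i))$.
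\end{proof}

\begin{proposition}\label{prop:tight}
Let all $\alpha_w=1$ and let $\beta_m=n+1-m$. With high probability,
\[
 \max_i\Big|\frac1a\sum_{m\le i}r_m-P_i\Big|\ge\ln\ln n-O(1).
\]
\end{proposition}

The proof is in Appendix~\ref{app:men}.

\begin{remark}\label{rem:A}
The term $\ln A$ cannot be dropped from Theorem~\ref{thm:main} either. If half the women have score $n$ and half have score $1$, then $a^{-1}\sum_mr_m\le2$, while $P_n\ge\ln(n/2)$.
\end{remark}

\subsection{When rank is inversely proportional to score}

\begin{corollary}\label{cor:iff}
In a sequence of regular markets, the law $\sum_{m\le i}r_m=a\tau_n(B_i/B_n+o(1))$ holds uniformly in $i$ with high probability if and only if $\max_i(\tau_i/\tau_n-B_i/B_n)\to0$.
\end{corollary}
\begin{proof}
By \eqref{eq:P}, the differences $P_i-\tau_nB_i/B_n$ are nonnegative, and their maximum equals $\max_i(\tau_i-\tau_nB_i/B_n)$. The error in Theorem~\ref{thm:main} is $o(\tau_n)$.
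\end{proof}

When the women have equal scores, the condition says that the $n^\theta$ least popular men carry at most a share $\theta+o(1)$ of $\sum_m1/\beta_m$, uniformly in $\theta$.

\begin{corollary}\label{cor:tiers}
Suppose that both sides consist of tiers of fixed positive proportions, with scores that may depend on $n$, and that $A\le n/\ln^{21}n$. With high probability, for every $m$, the tier containing $m$ has average rank
\[
 \bar\alpha\big(\rho_m+O(\ln(2+\rho_m))\big).
\]
In particular, \eqref{eq:old} holds whenever $\beta_m/\beta_n=o(\ln n)$.
\end{corollary}
\begin{proof}
The market is regular and $\tau_n=\ell+O(1)$. If the bottom tier has $\delta n$ men, then $1-B_i/B_n\le(n-i)/(\delta n)$. We claim that $\tau_i\le\tau_nB_i/B_n+O(1)$. For $n-i\le n/\ell$, this follows from $\tau_i\le\tau_n$. For $n/\ell<n-i\le\delta n/2$, we have $\tau_i\le\ln\ell$ and $B_i/B_n\ge1/2$. For the remaining $i$, $\tau_i=O(1)$.

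Hence $P_i=\ell B_i/B_n+O(1)$. Apply Theorem~\ref{thm:main} at the two ends of the tier and subtract. At both ends $B_i\le n/\beta_m$, so $P_i\le\rho_m+O(1)$. The last claim holds because $\rho_m=\Theta(\ell\beta_n/\beta_m)$.
\end{proof}

By Remark~\ref{rem:A}, the bound on $A$ cannot be raised to $n$. Theorem~\ref{thm:critical} will show that $o(\ln n)$ cannot be replaced by $O(\ln n)$. In the original setting of~\cite{ABSTZ} we can be more precise; the proof is in Appendix~\ref{app:men}.

\begin{theorem}\label{thm:second}
Suppose that both sides have fixed tiers. Let $n_1$ be the number of women with score $1$, and let $\kappa=n^{-1}\sum_w1/\alpha_w$. The variable $\xi_n=T-\ln n_1$ converges in law to a standard Gumbel variable. With high probability, for every $m$, the tier containing $m$ has average rank
\[
 \bar\alpha\Big(\kappa+\frac{n}{\beta_mB_n}\big(\ln n_1+\xi_n-\kappa\big)\Big)+o(1).
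\]
\end{theorem}

\section{Ranks of the Women and Match Types}\label{sec:women}

In this section $A$ is bounded. The proofs are in Appendix~\ref{app:women}.

\subsection{Markets without sorting}

Define
\[
 \Gamma=n\max_{i\ge n/2}\frac{\tau_i}{B_i}.
\]
Call a sequence of markets \emph{competitive} if $\Gamma/\beta_{\lceil\varepsilon n\rceil}\to\infty$ for every fixed $\varepsilon\in(0,1)$. In such markets the majorant is nearly straight over all but $o(n)$ men, and the single number $\Gamma$ governs both sides.

\begin{theorem}\label{thm:women}
Let $A=O(1)$, and let $S\subseteq M$ and $V\subseteq W$ be deterministic sets. In a competitive sequence of markets, the following hold with high probability.
\begin{enumerate}[label=(\roman*)]
\item If $|S|\ge\ln^{20}n$ and $S\subseteq[\varepsilon n,(1-\varepsilon)n]$ for a fixed $\varepsilon>0$, then $\sum_{m\in S}r_m\sim\bar\alpha\Gamma\sum_{m\in S}1/\beta_m$.
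\item If $|V|\ge\ln^{20}n$, then $\displaystyle\sum_{w\in V}r_w\sim\sum_{w\in V}\sum_m\frac{\beta_m}{\beta_m+\alpha_w\Gamma}$.
\item The number of matched pairs in $S\times V$ is $|S||V|/n+o(n)$.
\end{enumerate}
If instead $\Gamma=O(\beta_{\lceil\varepsilon n\rceil})$ for some fixed $\varepsilon\in(0,1)$, then with high probability the first $\lceil\varepsilon n\rceil$ men have average rank $O(1)$ and the women have average rank $\Omega(n)$.
\end{theorem}

For fixed tiers, the proof of Corollary~\ref{cor:tiers} gives $\Gamma\sim n\ell/B_n$, so the market is competitive. Part (ii) then recovers \cite[Theorem 5.1]{ABSTZ}, and part (iii) is the concentration conjectured in that paper.

\subsection{The onset of sorting}

For $c\in(0,\infty]$ define
\[
 G(\alpha,s)=\int_0^\infty\exp\big(-z-s\alpha(1-e^{-cz/\alpha})\big)\,dz ,
\]
which is read as $e^{-s\alpha}$ when $c=\infty$. As $s$ runs over $[0,\infty)$, it decreases strictly and continuously from $1$ towards $0$. For $s>0$ it is also strictly decreasing in $\alpha$.

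\begin{theorem}\label{thm:critical}
Let the women have fixed tiers, and fix $\delta\in(0,1)$. Give $\delta n$ men the score $\beta$ and the others the score $1$, where $\beta/\ln n\to c\in(0,\infty]$. Let $s>0$ solve $n^{-1}\sum_wG(\alpha_w,s)=1-\delta$. The following limits hold in probability.
\begin{enumerate}[label=(\roman*)]
\item The average rank of the top tier of men tends to $\bar\alpha s/\delta$. This is strictly larger than $\lim\bar\alpha\rho_1$.
\item In a tier of women with score $\alpha$, the fraction matched to top men tends to $1-G(\alpha,s)$.
\item The average rank of that tier, divided by $n$, tends to $\delta(1-G(\alpha,s))/(\alpha s)$.
\end{enumerate}
\end{theorem}

The example of \cite[Section 6.3]{ABSTZ} has two equal tiers on each side, with women's scores $5$ and $1$ and with $\beta=\sqrt n/2$. Then $c=\infty$, and $x=e^{-s}$ solves $x^5+x=1$. The fraction of top men matched to top women tends to $1-x^5=x$, as conjectured there.

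\section{Summary}

When the women's scores have bounded ratios, the cumulative ranks of the men follow a concave majorant for every choice of the men's scores. Inverse proportionality is the case in which the majorant is asymptotically a single segment.

Some cases remain open. If $A$ is polynomially large and the market is not regular, the error in Theorem~\ref{thm:main} is at least as large as the main term. Our results on women and match types assume bounded $A$. We have also not treated personalized scores, where the men have no common order of popularity.

\appendix

\section{Proof of the counting estimates}\label{app:count}

We use Meyer's time change theorem, proved in~\cite{BN}. Suppose that finitely many counting processes, adapted to one filtration, have no common jumps and have continuous compensators tending to infinity. The theorem says that, when each is read on the time scale of its own compensator, they become independent Poisson processes of rate $1$.

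Describe a draw at a given woman by the triple $(m,x,y)$. The \emph{exposure} of a measurable set $D$ of triples at time $t$ is
\[
 \sum_m(dx\otimes dF_m)\{(x,y):(m,x,y)\in D,\ x\le\text{the clock reading of $m$ at time $t$}\}.
\]

\begin{lemma}\label{lem:streams}
Fix $V\subseteq W$ and disjoint measurable sets $D,D'$ of triples, with exposures $u,v$. W.o.p., the following hold at all times $t\le\min\{T,2\ell\}$.
\begin{enumerate}[label=(\roman*)]
\item The total number of seen draws in $D$ is $\approx au$.
\item The number of women in $V$ with no seen draw in $D$ is $\approx\Phi_V(u)$.
\item The number of women in $V$ with no seen draw in $D$ and at least one in $D'$ is $\approx\Phi_V(u)-\Phi_V(u+v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Use the filtration generated by the seen draws. The numbers of seen draws at $w$ in $D$ and in $D'$ have compensators $\alpha_wu(t)$ and $\alpha_wv(t)$. These $2n$ processes have no common jumps. Continue them after $T$ by independent Poisson processes. By Meyer's theorem, up to time $T$ they equal $\Pi_w(\alpha_wu(t))$ and $\Pi_w'(\alpha_wv(t))$, for independent rate-$1$ Poisson processes $\Pi_w,\Pi'_w$.

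For deterministic $(u,v)$, each of the three counts formed from $\Pi,\Pi'$ is Poisson or a sum of independent indicators, and has the stated mean. Take a union bound over $u,v\in n^{-3}\mathbb Z\cap[0,3\ell]$. The counts are monotone in each of $u$ and $v$, and their means are Lipschitz with constant $O(a)=O(n^2)$. So the estimates extend to all $u,v\le2\ell$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
All estimates below hold w.o.p.\ outside the event $T>2\ell$. In this proof, a draw always means an early draw seen by time $t$. A woman has a draw from $S$ exactly when she has an early proposal from $S$. Thus (d) is Lemma~\ref{lem:streams}(ii).

Take the grid of all values $F_m^{-1}(k/n^2)$, for $m\in M$ and $0\le k\le n^2$. It includes $0$ and $\infty$. Between consecutive grid points, each $F_m$ changes by at most $n^{-2}$. So $\ln\Phi_V(L)$ and $\ln\phi_V(L)$ change by at most $2A\ell n^{-2}\le\eta$, for any nonempty $V$. Every set $D,D'$ used below is specified by at most two grid points and one man, in addition to $S$. We may therefore apply Lemma~\ref{lem:streams} to all of them at once.

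\emph{Step 1: counting with repeats included.} Let $\widehat N$ count the women in $V$ whose draw of smallest value comes from $S$. Merge consecutive grid intervals into cells $[z,z')$, closing a cell as soon as $\phi_V(L)$ has fallen across it by a factor of at least $e^\eta$. Once $\phi_V(L)\le1$, put all remaining values in one last cell. As $\phi_V(0)\le n^2$, there are $O(\ell^4)$ cells.

For a cell $[z,z')$, let $D'$ consist of the draws from $S$ with value in the cell. Its exposure is $v=L_S(z')-L_S(z)$. Consider the women in $V$ whose best draw lies in $D'$. Their number is at most the count in Lemma~\ref{lem:streams}(iii) for $D=\{\text{value}<z\}$. It is at least that count for $D=\{\text{value}<z'\}\setminus D'$. Both of the resulting differences of $\Phi_V$, as well as $\int_z^{z'}\phi_V(L)\,dL_S$, lie between $v\phi_V(L(z'))$ and $v\phi_V(L(z))$. These two numbers are within a factor $e^{2\eta}$, except possibly in the last cell, where both are then at most $2\ell$. Summing over cells gives
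\begin{equation}\label{eq:hat}
 \widehat N=(1+O(\eta))K(S,V)+O(\ell^9).
\end{equation}

\emph{Step 2: a repeat is rarely best.} Let $M_w$ be the set of men who have made an early proposal to $w$. Fix $w$ and a finite grid point $y$. As proposals arrive,
\[
 \mathbf 1[y_w>y]\exp\Big(\sum_{m\in M_w}F_m(y)\Big)
\]
is a nonnegative supermartingale starting at $1$. This is because each new value has law $F_m$ given the past, and $(1-F)e^F\le1$. So it exceeds $e^{\ell^2}$ with probability at most $e^{-\ell^2}$. Using the largest grid point below $y_w$, we get $\sum_{m\in M_w}F_m(y_w)\le\ell^2+1$ for all $w$.

Call $w$ \emph{spoiled} if one of her draws is a repeat with value below $y_w$. The run and the time $t$ are functions of $(X,Y)$. So, given $(X,Y)$, the women are spoiled independently, each with probability at most
\[
 Ah\sum_{m\in M_w}F_m(y_w)\le2\eta .
\]
Hence a set $Z$ of women determined by $(X,Y)$ contains $O(\eta|Z|+\ell^5)$ spoiled women w.o.p. We use this three times.

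First let $Z=\{w\in V:y_w\ge y\}$, for a grid point $y$. This set contains all women in $V$ with no draw of value below $y$, and its other members are spoiled. Lemma~\ref{lem:streams}(ii) gives (b) on the grid, and monotonicity gives it for all $y$.

Next let $Z$ be the set counted by $N(S,V)$. Its unspoiled members are counted by $\widehat N$, so
\begin{equation}\label{eq:Nup}
 N(S,V)\le(1+O(\eta))\widehat N+O(\ell^5).
\end{equation}

Finally let $Z_{m,y}=\{w:m\in M_w,\ y_w\ge y\}$. An unspoiled member has no draw of value below $y$, and has a draw of $m$ with value at least $y$. The latter set of draws has exposure at most $h$. By Lemma~\ref{lem:streams}(iii),
\begin{equation}\label{eq:Z}
 |Z_{m,y}|=O\big(h\phi(L(y))+\ell^5\big),
\end{equation}
first on the grid and then for all $y$.

\emph{Step 3: removing the repeats.} A woman counted by $\widehat N$ but not by $N(S,V)$ has a repeat from $S$ with value below $y_w$. The event \eqref{eq:Z} depends only on $(X,Y)$. Given $(X,Y)$ in this event, the number of such repeats is Poisson with mean at most
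\[
 A\sum_{m\in S}x_m\sum_{w:\,m\in M_w}F_m(y_w)
 =A\sum_{m\in S}x_m\int|Z_{m,y}|\,dF_m(y)
 =O\big(\eta K(S,W)+A\ell^5x(S)\big).
\]
Together with \eqref{eq:hat} and \eqref{eq:Nup}, this proves (a).

For (c), the number of draws from $S$ is $\approx a\,x(S)$ by Lemma~\ref{lem:streams}(i). For each $m$, at most $2ah+\ell^5$ women have $X_{mw}\le h$. So, given $(X,Y)$, the number of repeats among these draws is Poisson with mean at most $A(2ah+\ell^5)x(S)\le\eta a\,x(S)$. Here we used $A\le n\ell^{-20}$ and $a\ge n$.
\end{proof}

\section{Reaching typical runs}\label{app:typical}

\begin{proof}[Proof of Proposition~\ref{prop:typical}]
Let $t_0$ be the first time that some clock reaches $h$, with $t_0=T$ if none does. Apply Lemma~\ref{lem:T}, which gives $T\le2\ell$. Apply Proposition~\ref{prop:count} at the times $T$ and $t_0$ to the $O(n^2)$ pairs $(S,V)$. There are at most $T/h\le2A\ell^6$ late men. If a woman's final partner is not late, he made her best early proposal. So Proposition~\ref{prop:count}(a) gives (T1), first for $V=W$ and then for $V_0$.

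If $j\le n_0$ is a leader, then $n-j+1\ge A\ell^{20}$ in Case 1 and $n-j+1\ge A^2\ell^{20}$ in Case 2. So (T2) follows from (T1). Since $\sum_{m\ge j}x_mQ_m\le2\ell Q_j$, we get $Q_j\ge(n-j+1)/(4\ell)$. Every man has the same $Q_m$ as his leader, which proves the bound in (T3). In Case 2 it even gives $Q_m\ge A^2\ell^{18}$ for $m\le n_0$.

In Case 2, a late man $m\le n_0$ would have $x_mQ_m\ge A\ell^{13}$. This contradicts (T1) for $S=\{m\}$. In Case 1, suppose that the clock of $m$ reaches $h$ at time $t_0$. All proposals up to then are early, so $N(\{m\},W)\le1$ at time $t_0$. Proposition~\ref{prop:count}(a) gives $hQ_m=O(\ell^9)$ at that time. But $Q_m$ is nonincreasing in time, so $hQ_m\ge\ell^{13}$, a contradiction. This proves (T3).

For (T4), let $Q_*=\min_{m\in S}Q_m$. Split $S$ into the sets $S_k$ on which $e^{k\eta}\le Q_m/Q_*<e^{(k+1)\eta}$. Each is the intersection of $S$ with an interval, so (T1) gives
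\[
 x(S_k)=(1+O(\eta))\sum_{m\in S_k}\frac1{Q_m}+O\big(A\ell^9e^{-k\eta}/Q_*\big).
\]
Summing over $k\ge0$ gives the estimate for $x(S)$. All proposals by $S$ are early and $Q_*\le a$, so Proposition~\ref{prop:count}(c) transfers the estimate to the ranks. The special case $S=[i]$ uses $x(S)\le2\ell$ and (T3).

For (T5), we use the grid of Appendix~\ref{app:count} again. W.o.p., $|\{m:Y_{mw}\le y\}|\approx\sum_mF_m(y)$ for all $w$ and $y$. Hence $r_w\approx\sum_mF_m(y_w)$, except for the $O(A\ell^6)$ partners of late men. For those women both sides are at most $n$. Finally, by Proposition~\ref{prop:count}(b),
\[
 \sum_{w\in V}F_m(y_w)=\int|\{w\in V:y_w\ge y\}|\,dF_m(y)\approx\sum_{w\in V}q_{mw}.
\]
Sum over $m$.
\end{proof}

\section{Remaining proofs for the men}\label{app:men}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Here $B_i=\sum_{k=n-i+1}^n1/k$ is within $1$ of $\tau_i$, and therefore within $1$ of $P_i$. By (T4), it suffices to show that $\sigma=\max_{i\le n_0}|U_i-B_i|$ is at least $\ln\ell-O(1)$ on a typical run.

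Let $1/n\le y\le n^{-1/2}$. The men after $n_0$ have scores $O(\ell^{20})$, so they contribute $o(1)$ to $L(y)$. For the others, (T4) and summation by parts give
\[
 L(y)\le\sum_{k=1}^n\frac{1-e^{-ky}}k+\sigma+O(1)\le\ln(ny)+\sigma+O(1).
\]
So $\phi(L(y))=\Omega(e^{-\sigma}/y)$ on this range. It follows that $Q_m=\Omega(\beta_me^{-\sigma}\ell)$ whenever $\beta_m\le\sqrt n$. Thus the sum of $1/Q_m$ over the men with $n^{1/4}<\beta_m\le n^{1/2}$ is $O(e^\sigma)$. By the definition of $\sigma$, the same sum is at least $\ell/4-2\sigma-O(1)$. Hence $e^\sigma=\Omega(\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
By Lemma~\ref{lem:T}, $\mathbb P[\xi_n\le z]=\prod_w(1-(n_1e^z)^{-\alpha_w})\to\exp(-e^{-z})$.

Consider a typical run. We are in Case 1, so $x(M)=T\sim\ell$ and $g:=L'(0)=\Theta(\ell)$. We have $L(y)=gy(1+O(y))$ and $L(y)=\Omega(\ell\min\{y,1\})$. For $k=0,1,2$, this gives
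\[
 \int_0^\infty y^ke^{-\beta_ny}\phi(L(y))\,dy\sim\frac{k!}{g^{k+1}}\sum_w\alpha_w^{-k}.
\]
Indeed, the range $y\ge1$ contributes $n^{1-\Omega(1)}$, and on the rest we substitute $z=gy$ and use dominated convergence. So $n\lambda_n\sim g$, and $\nu_n$ has mean $(1+o(1))\kappa/g$ and second moment $O(\ell^{-2})$. Therefore
\[
 \frac{\lambda_n}{\lambda_m}=\int e^{-(\beta_m-\beta_n)y}\,\nu_n(dy)=1-\frac{(\beta_m-\beta_n)\kappa}g+o(1/\ell).
\]
Hence $n/Q_m=n\lambda_m/\beta_m=\kappa+\chi/\beta_m+o(1)$, where $\chi=n\lambda_n-\beta_n\kappa$ does not depend on $m$. Averaging over $m$ and using $U_n=T+o(1)$ gives $\chi B_n/n=T-\kappa+o(1)$. By (T4), the tier containing $m$ has average rank $\bar\alpha n/Q_m+o(1)$.
\end{proof}

\section{Proofs for the women and match types}\label{app:women}

\begin{proof}[Proof of Theorem~\ref{thm:women}]
Consider a run that is typical for $S_0=S$ and $V_0=V$. Put $\lambda=\Gamma/n$ and $b_m=\beta_m/\Gamma$. Since $\tau_i\le\ln2$ for $i\le n/2$,
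\begin{equation}\label{eq:line}
 P_i\le1+\lambda B_i\qquad\text{for all }i.
\end{equation}
Assume first that the markets are competitive. Fix a small $\varepsilon>0$, and call $m$ a \emph{middle} man if $\varepsilon n\le m\le(1-\varepsilon)n$. Then $b_m\to0$ uniformly over middle men.

\emph{Step 1: $\lambda_m\sim\lambda$ uniformly over middle men.} Competitiveness gives $\lambda B_i\to\infty$ uniformly for $i\ge\varepsilon n$. Let $i^*$ attain the maximum in the definition of $\Gamma$. Then $\tau_{i^*}\to\infty$, so $i^*=n-o(n)$. For $i\le i^*$, concavity gives $P_i\ge\lambda B_i$. With \eqref{eq:line} and Propositions~\ref{prop:lower} and~\ref{prop:upper}, we get $U_i\sim\lambda B_i$ uniformly for $\varepsilon n\le i\le(1-\varepsilon/2)n$. For a middle man $m$ and $j=m+\lfloor\varepsilon n/2\rfloor$,
\[
 \frac{U_j-U_m}{B_j-B_m}\le\lambda_m\le\frac{U_m}{B_m}.
\]
Both bounds are $\sim\lambda$, because $B_j-B_m\ge(j-m)B_m/n$.

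\emph{Step 2: $\widetilde L(z):=L(z/\Gamma)\to z$ locally uniformly.} By monotonicity it suffices to treat a fixed $z$. Recall that $x_m\beta_m=x_mQ_m\lambda_m$. By Step 1 and (T1), the middle men contribute $(1-2\varepsilon+o(1))z$ to $\widetilde L(z)$. The men after them contribute at most $(\varepsilon+o(1))z$, since $F_m(y)\le\beta_my$ and $\lambda_m$ is nonincreasing.

Let $H$ be the set of men before the middle. For every $y$,
\[
 L_H(y)\,ne^{-AL(y)}\le L_H(y)\phi(L(y))\le K(H,W)\le2\varepsilon n .
\]
For $y\le z/\Gamma$ this gives $L_H(y)\le2\varepsilon e^{A(z+1+L_H(y))}$. If $2\varepsilon e^{A(z+2)}<1$, the continuous function $L_H$ cannot reach $1$ on that range. Hence $L_H(z/\Gamma)\le2\varepsilon e^{A(z+2)}$. Since $\varepsilon$ is arbitrary, the claim follows.

\emph{Step 3: $q_{mw}\sim b_m/(b_m+\alpha_w)$ uniformly in $w$ and in $m\le p:=\lfloor(1-\varepsilon)n\rfloor$.} We have
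\[
 q_{mw}=b_m\int_0^\infty e^{-b_mz-\alpha_w\widetilde L(z)}\,dz .
\]
Fix $z_0\ge1$. By Step 2, the integral over $[0,z_0]$ is $(1+o(1))(1-e^{-(b_m+\alpha_w)z_0})/(b_m+\alpha_w)$. By Step 1 with $\varepsilon/2$ and by (T1), the men between $p$ and $(1-\varepsilon/2)n$ give $\widetilde L'(z)\ge(\varepsilon/3)e^{-b_pz}$ for all $z$. So for $m=p$, the integral over $[z_0,\infty)$ is at most $(3/\varepsilon)e^{-\widetilde L(z_0)}$. This is $O(e^{-z_0}/\varepsilon)$ times the integral over $[0,z_0]$. For $m<p$ that ratio is no larger, since $b_m\ge b_p$. Let $z_0\to\infty$.

\emph{Step 4: the conclusions.} For (i), (T3) gives $\varepsilon n/(4\ell)\le Q_m\le a$ on $S$. So the additive error in (T4) is $O(\ell^{13}/n)$, while the main term is $\Omega(\ell^{20}/n)$. Now use $1/Q_m=\lambda_m/\beta_m$ and Step 1.

For (ii), both $q_{mw}$ and $b_m/(b_m+\alpha_w)$ are nonincreasing in $m$. So the terms with $m>p$ form at most a fraction $\varepsilon+o(1)$ of either sum over $m$. By Step 3, the two sums are asymptotically equal. Moreover $\Gamma\le n\ell/B_{\lceil n/2\rceil}\le4\ell\beta_m$ for $m\le n/4$, so each sum is $\Omega(n/\ell)$. The additive error in (T5) is therefore negligible.

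For (iii), a middle man has $\alpha_wq_{mw}\sim b_m$ uniformly in $w$. Thus $\sum_{w\in V}\alpha_wq_{mw}=(|V|/n+o(1))Q_m$. Apply (T1) to the middle men of $S$. The other men account for at most $2\varepsilon n+O(1)$ pairs, and $\varepsilon$ is arbitrary.

Finally, suppose that $\Gamma=O(\beta_k)$ with $k=\lceil\varepsilon n\rceil$. Since $B_k\le n/\beta_k$, \eqref{eq:line} gives $P_k=O(1)$. Hence $U_k=O(1)$, and the first $k$ men have total rank $O(n)$. By monotonicity, $Q_m=\Omega(n)$ for $m\le k/2$. As $\sum_wq_{mw}\ge Q_m/A$, (T5) shows that the women have total rank $\Omega(n^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Consider a run that is typical for each tier of women in the role of $V_0$. We are in Case 1, so no man is late. Let $s_1$ and $s_2$ be the total clock readings of the top and bottom tiers of men. Since $\rho_1=O(1)$, Corollary~\ref{cor:tiers} and (T4) give $s_1=O(1)$. Hence $s_2=T-s_1\sim\ell$.

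For a woman $w$ with score $\alpha$, the substitution $z=\alpha s_2(1-e^{-y})$ gives
\[
 \alpha s_2q_{nw}=\int_0^{\alpha s_2}\exp\Big(-z-\alpha s_1\Big(1-\big(1-\tfrac z{\alpha s_2}\big)^\beta\Big)\Big)\,dz=G(\alpha,s_1)+o(1).
\]
The last step is dominated convergence, uniformly over bounded $s_1$. Now (T1) for the bottom tier of men says that $n^{-1}\sum_wG(\alpha_w,s_1)=1-\delta+o(1)$. Thus $s_1\to s$. The limit in (i) follows from (T4), and (ii) follows from (T1).

For (iii), note that $\alpha s_1q_{1w}+\alpha s_2q_{nw}=\int\alpha e^{-\alpha L}\,dL=1-e^{-\alpha T}$. So $q_{1w}\to(1-G(\alpha,s))/(\alpha s)$ and $q_{nw}\to0$. Apply (T5).

It remains to compare $s/\delta$ with $\lim\rho_1=1/(c(1-\delta))$. This limit is $0$ when $c=\infty$. For finite $c$, the inequality $\alpha(1-e^{-cz/\alpha})<cz$ gives $G(\alpha,s)>1/(1+sc)$. Hence $1-\delta>1/(1+sc)$, which rearranges to $s/\delta>1/(c(1-\delta))$.
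\end{proof}

\end{document}
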